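# CHAOTIC PAIRS WITHOUT A CONTINUOUS SYMMETRY IN HOPFIELD MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask whether a Hopfield model with finitely many patterns needs a continuous symmetry of the disorder in order to have infinitely many pure states. With three patterns it does not. Independent Gaussian entries with suitably alternating variances give curves of pure states at all subcritical temperatures, and a metastate spread over all their antipodal pairs. With enough Gaussian patterns and periodic covariances, the pairs can form any closed connected manifold. With two patterns satisfying Carleman's moment condition, rotation invariance is necessary, except on a set of temperatures of Hausdorff dimension zero. The moment condition is sharp. Patterns taking finitely many values never give infinitely many pure states.

## 1. Introduction: Infinitely many states and no rotation to explain them

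This paper examines how much of the Gaussian Hopfield model of Bovier, van Enter and Niederhauser [BEN] survives when its symmetry is removed. That model has two patterns with i.i.d. standard Gaussian entries. At low temperature its pure states form a circle. A large finite system is close to the even mixture of two antipodal states, and this pair is asymptotically uniformly distributed. The model is thus an explicit instance of the chaotic pairs scenario that Newman and Stein [NS1,NS2] proposed for spin glasses. In [BEN] the circle is explained by a *stochastic symmetry*, the invariance of the law of the disorder under rotations.

The same mechanism works for Potts spins, as van Enter and Schaap showed [ES]. In the disordered models known to us that have finitely many order parameters and infinitely many pure states, these states make up finitely many orbits of a continuous symmetry group. Metastates of Hopfield models with Bernoulli patterns were found in [Ku,BG]. For another class of mean-field models, Iacobelli and Külske [IK] computed metastates without assuming symmetry, but under the hypothesis that there are finitely many pure states. The recent free energy formulas [CCM,ABC] concern extensively many patterns, a regime we do not consider.

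If the mean-field interaction may be chosen freely, it is easy to prescribe the equilibrium states at one temperature (see e.g. [BKL]). Here the interaction will always be Hopfield's. We vary only the law of the patterns, and each example covers the whole low temperature phase.

We now describe the models. Fix $M\ge2$ and $n\ge1$, and let $S$ be the unit sphere of $\mathbb R^M$. Let $\nu_1,\dots,\nu_n$ be probability measures on $\mathbb R^M$ that are invariant under $x\mapsto-x$ and have moments of all orders. The disorder $\omega=(\xi_i)_{i\ge1}$ is a sequence of independent vectors, where $\xi_i$ has law $\nu_j$ if $i\equiv j \pmod n$. The $M$ coordinate sequences $(\xi^l_i)_{i\ge1}$ are the *patterns*. We write $X$ for a vector with law $\nu=\frac1n\sum_j\nu_j$ and assume that the patterns are asymptotically orthonormal:
$$\mathbb E\,XX^t=\mathbb 1. \tag{1.1}$$
These assumptions hold throughout. The model of [BEN] has $M=2$, $n=1$ and $\nu=\mathcal N(0,\mathbb 1)$. The *stochastic symmetry group* is the group of all $O\in O(M)$ that preserve $\nu$.

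For $\sigma\in\{-1,1\}^N$ and $h\in\mathbb R^M$, the overlap and the Hamiltonian are
$$m_N(\sigma)=\frac1N\sum_{i=1}^N\xi_i\sigma_i,\qquad H^h_N(\sigma)=-\frac N2|m_N(\sigma)|^2-N(h,m_N(\sigma)). \tag{1.2}$$
Let $\mu^h_{N,\beta}$ be the Gibbs measure and $\mathcal Q^h_{N,\beta}$ the law of $m_N$ under it. We omit $h$ when it is zero. Put $L=\ln\cosh$ and
$$\Phi_\beta(z)=\frac12|z|^2-\frac1\beta\,\mathbb E\,L(\beta(X,z)), \tag{1.3}$$
and let $\mathcal M_\beta$ be the set of global minima of $\Phi_\beta$.

Denote by $\mu_z[\omega]$ the product measure under which $\sigma_i$ has mean $\tanh\beta(\xi_i,z)$. The *pure states* are the measures $\mu_m[\omega]$ with $m\in\mathcal M_\beta$. They are almost surely distinct, since the $\xi_i$ span $\mathbb R^M$. Because $L(x)<x^2/2$ for $x\ne0$, we have $\mathcal M_\beta=\{0\}$ for $\beta\le1$. We say that the disorder *realizes* a set $V\subset S$ if
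$$\mathcal M_\beta=r(\beta)\,V\quad\text{for every }\beta>1,\text{ with some } r(\beta)>0. \tag{1.4}$$

Our first result stays within the class of Gaussian patterns.

**Theorem 1:** *Let $\nu_j=\mathcal N(0,C_j)$, where the $C_j$ are positive definite and have average $\mathbb 1$. Suppose that*
$$V=\{\theta\in S:\ (\theta,C_j\theta)=1\text{ for }j=1,\dots,n\} \tag{1.5}$$
*is not empty. Then the disorder realizes $V$, and $r(\beta)$ is the positive solution of $r=\mathbb E[g\tanh(\beta rg)]$, with $g$ standard Gaussian. If some $C_j$ has simple eigenvalues, the stochastic symmetry group is finite.*

The radius is that of [BEN]. The set of directions can be very different.

**Corollary 2:** *Each of the following occurs with centered Gaussian patterns and a finite stochastic symmetry group.*

*(i) Let $M=3$, and let the $\xi^l_i$ be independent with variances $1+(-1)^ic_l$, where $c=(\frac14,\frac12,-\frac34)$. Then $V$ consists of the two closed curves $\theta_1^2+2\theta_2^2=3\theta_3^2$.*

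*(ii) Let $M=5$, and let the $\xi^l_i$ be independent with variances $1+\frac12\cos\big(2\pi(\frac i3+\frac l5)\big)$. Then $V$ is a closed orientable surface of genus five.*

*(iii) For every closed connected smooth manifold $Y$ of positive dimension there are $M$, $n$ and covariances $C_j$, as close to $\mathbb 1$ as desired, such that $V$ is a smooth submanifold of $S$ and $V/\{\pm1\}$ is diffeomorphic to $Y$.*

In (ii) the degeneracy cannot be ascribed to a hidden nonlinear symmetry either. By Hurwitz's theorem, no connected compact Lie group acts smoothly and non-trivially on a surface of genus five.

The next theorem shows that the chaotic pairs picture of [BEN] holds in all these models.

**Theorem 3:** *Suppose that the disorder realizes $V$, and that $\nu_1$ has a density which is bounded away from zero near the origin. Let $\beta>1$ and $r=r(\beta)$.*

*(i) Almost surely, for all $e\in V$,*
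$$\lim_{b\downarrow0}\lim_{N\to\infty}\mathcal Q^{be}_{N,\beta}=\delta_{re},\qquad \lim_{b\downarrow0}\lim_{N\to\infty}\mu^{be}_{N,\beta}=\mu_{re}[\omega].$$

*(ii) There is a symmetric probability measure $\kappa$ with support $V$ such that, if $\Theta$ has law $\kappa$ and is independent of $\omega$,*
$$(\omega,\mathcal Q_{N,\beta},\mu_{N,\beta})\ \xrightarrow{\ \mathcal D\ }\ \Big(\omega,\ \tfrac12(\delta_{r\Theta}+\delta_{-r\Theta}),\ \tfrac12(\mu_{r\Theta}[\omega]+\mu_{-r\Theta}[\omega])\Big). \tag{1.6}$$
*Almost surely, every measure $\frac12(\delta_{re}+\delta_{-re})$ with $e\in V$ is a limit point of $\mathcal Q_{N,\beta}$.*

*(iii) If $V$ is a smooth submanifold of positive dimension, then $\kappa$ is equivalent to its Riemannian volume.*

*(iv) If $M=2$ and $V$ has zero length, then $\kappa$ is purely atomic. Its atoms are exactly the end points of the arcs that make up $S\setminus V$.*

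By (1.6), the Aizenman–Wehr metastate [AW] is the image of $\kappa$ under $\theta\mapsto\frac12(\mu_{r\theta}[\omega]+\mu_{-r\theta}[\omega])$.

We next fix $M$ and determine all the sets that can be realized. The answer depends on Carleman's condition
$$\sum_{k\ge1}\frac1{\|X\|_k}=\infty,\qquad \|X\|_k=(\mathbb E|X|^k)^{1/k}. \tag{1.7}$$
It holds whenever $|X|$ has an exponential moment. By Carleman's theorem, it implies that the law of each $(X,\theta)$ is determined by its moments. We call $V$ *algebraic* if it is the zero set in $S$ of a homogeneous polynomial.

**Theorem 4:** *Let $V\subset S$ be non-empty and closed, with $V=-V$.*

*(i) If $V$ is realized by a disorder satisfying (1.7), then $V$ is algebraic. Conversely, if $V$ is algebraic, it is realized by bounded i.i.d. vectors $\xi_i$.*

*(ii) Let $0<s_1\le s_2\le\cdots$ satisfy $\sum_k1/s_k<\infty$. Then $V$, algebraic or not, is realized by i.i.d. vectors $\xi_i$ with $\|X\|_k\le Cs_k$ for all $k$.*

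*The laws constructed in (i) and (ii) satisfy the hypotheses of Theorem 3.*

Thus two patterns with $\|X\|_k=O(k\ln^2k)$ can have a countable infinity of pure states at every $\beta>1$. They can also have a Cantor set of pure states and a metastate carried by countably many pairs.

Under (1.7) neither can happen, and the symmetry of [BEN] is forced. The following theorem does not assume (1.4), so the directions of the pure states may move with the temperature.

**Theorem 5:** *Suppose that (1.7) holds and that $\nu$ is not $O(M)$-invariant. There is a set $E\subset(1,\infty)$ of Hausdorff dimension zero such that, for $\beta\notin E$, the set $\mathcal M_\beta$ has Hausdorff dimension at most $M-2$. If $M=2$, it is finite for $\beta\notin E$.*

By Maxwell's theorem, a rotation invariant product measure is Gaussian. So among models with two independent patterns, $n=1$ and (1.7), that of [BEN] is the only one with infinitely many pure states on a set of temperatures of positive dimension.

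Theorem 5 is sharp in three respects. The bound $M-2$ is attained in Theorem 1, with $C_{1,2}=\mathbb 1\pm A$ and $A$ small, invertible and indefinite. Condition (1.7) cannot be relaxed to a weaker bound on the moments, by Theorem 4(ii). The set $E$ cannot be omitted, as we show at the end of Section 4.

Our last result explains why nothing of this kind is seen in the most familiar models.

**Theorem 6:** *(i) If $\nu$ has finite support, then for every $M$ and $\beta$ the equation $m=\mathbb E[X\tanh\beta(X,m)]$ has finitely many solutions. In particular, $\mathcal M_\beta$ is finite.*

*(ii) If all entries $\xi_i^l$ are i.i.d. and not Gaussian, there is $\beta_0>1$ such that $\mathcal M_\beta$ has at most $2^M$ points for $1<\beta<\beta_0$.*

Section 2 contains the constructions, that is, the proofs of Theorem 1, Corollary 2 and Theorem 4. In Section 3 we study the Gibbs measures and prove Theorem 3. Theorems 5 and 6 are proved in Section 4.

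**Remark:** The Gaussian examples need no tuning beyond normalization. Suppose that the entries are independent and that their variances average to one along each pattern and at each site. Then (1.5) consists of $n$ linear equations for $u_l=\theta_l^2$, and $u_l=1/M$ is a positive solution. Hence every such variance profile with period $n<M$ has a set of pure states of dimension at least $M-n$.

## 2. Sets of minima

We first separate the radial variable from the angular one. For $\theta\in S$ put
$$F(a,\theta)=\mathbb E\,L(a(X,\theta)),\qquad f_\theta(s)=F(\sqrt{2s},\theta),$$
and let $K_a\subset S$ be the set where $F(a,\cdot)$ is maximal. All derivatives of $L$ of positive order are bounded, so $F$ is smooth on $\mathbb R\times S$. With $T=1/\beta$ and $s=a^2/2$,
$$-\beta\,\Phi_\beta(a\theta/\beta)=f_\theta(s)-Ts,\qquad f_\theta'(s)=\mathbb E\Big[(X,\theta)^2\,\frac{\tanh a(X,\theta)}{a(X,\theta)}\Big]. \tag{2.1}$$
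By (1.1), $f'_\theta$ decreases continuously and strictly from $1$ to $0$. This is the familiar concavity of $\ln\cosh\sqrt s$. For $\beta>1$ it follows that $\Phi_\beta$ has exactly one minimum on each ray from the origin, at the point where $f_\theta'(s)=T$.

**Lemma 2.1:** *The disorder realizes $V$ if and only if $K_a=V$ for all $a>0$. In that case, for any $e\in V$, $r(\beta)$ is the unique positive solution of $r=\mathbb E[(X,e)\tanh(\beta r(X,e))]$.*

**Proof:** Suppose that $K_a=V$ for all $a>0$, and let $e\in V$. For $s>0$ we have $f_\theta(s)\le f_e(s)$, with equality exactly for $\theta\in V$. So (1.4) follows from (2.1), and the equation for $r$ is $f_e'(s)=T$.

Conversely, assume (1.4), and fix $e\in V$ and $a>0$. Define $\beta>1$ by $1/\beta=f_e'(a^2/2)$. The minimum of $\Phi_\beta$ on the ray through $e$ is at $ae/\beta$, so $r(\beta)=a/\beta$. Minimizing over the sphere of this radius gives $K_a=V$. ♦

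**Proof of Theorem 1:** The function $\ell(v)=\mathbb E\,L(\sqrt v\,g)$ is strictly concave, by the computation in (2.1). The numbers $(\theta,C_j\theta)$ have average one. Hence Jensen's inequality gives, for $a>0$,
$$F(a,\theta)=\frac1n\sum_{j=1}^n\ell\big(a^2(\theta,C_j\theta)\big)\le\ell(a^2),$$
with equality exactly on $V$. As $V$ is not empty, $K_a=V$, and Lemma 2.1 applies.

The stochastic symmetry group is a compact Lie group, so it is finite if its identity component is trivial. We have
$$\mathbb E(X,\theta)^{2k}=(2k-1)!!\ \frac1n\sum_j(\theta,C_j\theta)^k,$$
and power sums determine $n$ numbers up to order. So if $O$ is a symmetry, the numbers $(O\theta,C_jO\theta)$ are a permutation of the numbers $(\theta,C_j\theta)$. By continuity, each of them is constant as $O$ ranges over the identity component. The elements of this component therefore commute with every $C_j$. Only finitely many orthogonal matrices commute with a symmetric matrix that has simple eigenvalues, so in that case the component is trivial. ♦

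**Proof of Corollary 2:** Part (i) is immediate from Theorem 1.

For (ii), the matrix $C_1$ has simple eigenvalues, since $\frac23+\frac{l+l'}5$ is never an integer. With $\zeta=\exp(2\pi\sqrt{-1}/5)$, the set (1.5) is
$$V=\Big\{\theta\in\mathbb R^5:\ \sum_l\theta_l^2=1,\ \sum_l\zeta^l\theta_l^2=0\Big\}.$$
This intersection of quadrics is well known to topologists (see [LM]), and we recall how to identify it. The real solutions of the equations for $u_l=\theta_l^2$ are $u_l=\frac15(1+\operatorname{Re}(c\,\zeta^{2l}))$, $c\in\mathbb C$. The conditions $u_l\ge0$ cut out a regular pentagon in the $c$-plane, with sides $\{u_l=0\}$.

In particular, every point of $V$ has at least three non-zero coordinates. Any three of the vectors $(1,\operatorname{Re}\zeta^l,\operatorname{Im}\zeta^l)$ are linearly independent. So $V$ is a regular level set, and hence a closed orientable surface. It is glued from one pentagon for each of the $32$ choices of signs. It is connected, since any one sign can be changed by crossing a side. There are $5\cdot16$ edges and $5\cdot8$ vertices. The Euler characteristic is $32-80+40=-8$, so the genus is five.

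For (iii) we use the Nash–Tognoli theorem [Na,To] (see also [Ko]): *every closed connected smooth manifold is diffeomorphic to the real locus of a non-singular real projective variety.* Taking a sum of squares of the equations, brought to a common degree by powers of $|x|^2$, we may assume that $Y$ is a smooth submanifold of $\mathbb{RP}^d$ and the zero set of one homogeneous polynomial $\sum_{|\alpha|=D}p_\alpha x^\alpha$.

The Veronese map $x\mapsto y=(x^\alpha)_{|\alpha|=D}$ embeds $\mathbb{RP}^d$ onto the set defined by
$$y_\alpha y_{\alpha'}-y_\gamma y_{\gamma'}=0\qquad(\alpha+\alpha'=\gamma+\gamma').$$
The image of $Y$ is cut out by the further equation $(\sum p_\alpha y_\alpha)^2=0$. Number the coordinates $y_1,\dots,y_J$, adjoin new ones $y_1',\dots,y_J'$, and add the equations $|y'|^2=0$ and $\sum_l l\,y_ly_l'=0$. The projective solution set is still a copy of $Y$, and the last form has the simple eigenvalues $\pm l/2$.

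Let $A_1,\dots,A_q$ be the symmetric matrices of all these quadratic forms. Apply Theorem 1 with $M=2J$, $n=2q$ and the covariances $\mathbb 1\pm\varepsilon A_j$, for small $\varepsilon>0$. ♦

For Theorem 4 we replace Jensen's inequality by positivity of a Fourier transform. Measures whose projections agree in a prescribed set of directions were studied in connection with the Cramér–Wold theorem in [BMR,CFR], where algebraic sets and Carleman's condition play similar roles. We borrow from that subject the idea of perturbing a characteristic function away from a cone. What we need in addition is that all other directions have strictly higher free energy, at every temperature. For an even integrable function $w$, write $\hat w(y)=\int\cos((x,y))\,w(x)\,dx$.

**Lemma 2.2:** *Let $V\neq\emptyset$. Let $\rho\ge0$ be a radial function on $\mathbb R^M$ with finite moments of all orders, bounded away from zero near the origin. Let $w$ be even, with $|w|\le\rho/2$, $\int w=0$ and $\int xx^tw=0$. Suppose that $\hat w\ge0$, and that for $\theta\in S$ the function $\hat w$ vanishes identically on $\mathbb R\theta$ if and only if $\theta\in V$. Then the law with density proportional to $\rho+w$, suitably dilated, satisfies (1.1) and realizes $V$.*

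**Proof:** The covariance of this law is a multiple of $\mathbb 1$, so a dilation achieves (1.1). Integrating the classical formula $\tanh x=\int_0^\infty\frac{\sin tx}{\sinh(\pi t/2)}\,dt$ gives
$$L(x)=\int_0^\infty\frac{1-\cos tx}{t\sinh(\pi t/2)}\,dt .$$
Since $\int w=0$, Fubini's theorem yields, for $a>0$,
$$\int L(a(x,\theta))\,w(x)\,dx=-\int_0^\infty\frac{\hat w(at\theta)}{t\sinh(\pi t/2)}\,dt . \tag{2.2}$$
The right-hand side is zero on $V$. It is strictly negative off $V$, because $\hat w$ is continuous. The corresponding integral against $\rho$ does not depend on $\theta$. So $K_a=V$ for all $a>0$, and we conclude by Lemma 2.1. ♦

**Proof of Theorem 4:** (i) Suppose that $V$ is realized and that (1.7) holds. Fix $e\in V$. By Lemma 2.1, $\theta\in V$ if and only if $F(a,\theta)=F(a,e)$ for all $a>0$. Now
$$\partial_a^{2k}F(0,\theta)=L^{(2k)}(0)\,\mathbb E(X,\theta)^{2k},\qquad L^{(2k)}(0)\ne0\quad(k\ge1), \tag{2.3}$$
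since $L^{(2k)}(0)$ is a non-zero multiple of the Bernoulli number $B_{2k}$. So if $\theta\in V$, the symmetric variables $(X,\theta)$ and $(X,e)$ have the same moments. Conversely, equal moments imply equal laws by (1.7), and then $\theta\in V$.

Thus $V$ is the common zero set in $S$ of the polynomials $\mathbb E(X,\theta)^{2k}-|\theta|^{2k}\,\mathbb E(X,e)^{2k}$. By Hilbert's basis theorem finitely many of them suffice. The sum of their squares, made homogeneous by powers of $|\theta|^2$, defines $V$.

Now let $V$ be the zero set of a homogeneous polynomial $P$ of degree $d$. We may assume that $d\ge2$. Let $\psi\ge0$ be smooth, even, not identically zero and supported in the ball of radius $\frac12$. Let $\rho$ be the indicator function of the unit ball, and put
$$w=\varepsilon(-1)^dP(\partial)^2(\psi*\psi),\qquad\text{so that}\qquad \hat w=\varepsilon P^2\hat\psi^2 .$$
Since $\hat w(y)=O(|y|^4)$, the moments of $w$ of orders zero and two vanish. Since $\hat\psi(0)>0$, the function $\hat w$ vanishes on $\mathbb R\theta$ exactly when $P(\theta)=0$. Lemma 2.2 applies for small $\varepsilon>0$.

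(ii) Define
$$\rho(x)=(1+|x|)^{-M-1}\,\inf_{k\ge0}\big(\sqrt M s_k/|x|\big)^k,$$
where the term $k=0$ is $1$. The infimum equals $1$ near the origin, and $\int|x|^k\rho\le C(\sqrt Ms_k)^k$. So any law produced by Lemma 2.2 from this $\rho$ has the required moments. It remains to construct $w$.

Given $\delta>0$, choose $\varepsilon>0$ so small that the numbers $\varepsilon_j=\min(\varepsilon,1/s_j)$ satisfy
$$(M+1)\varepsilon+\sum_j\varepsilon_j<\delta/(2\sqrt M).$$
This is possible by dominated convergence. As in the usual proof of the Denjoy–Carleman theorem, consider the product
$$b(t)=\Big(\frac{\sin\varepsilon t}{\varepsilon t}\Big)^{M+1}\prod_{j\ge1}\frac{\sin\varepsilon_jt}{\varepsilon_jt},\qquad \Psi_\delta(x)=\prod_{l=1}^Mb(x_l)^2 .$$
We have $\varepsilon_j=1/s_j$ for all but finitely many $j$. Therefore $\prod_{j\le k}\varepsilon_j^{-1}\le C\,s_k^k$, with $C$ depending on $\delta$ but not on $k$. Keeping only the first factor of $b$ and the factors with $j\le k$, at a coordinate with $|x_l|\ge|x|/\sqrt M$, and optimizing over $k$, we obtain
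$$0\le\Psi_\delta\le C_\delta\,\rho .$$
Also, $b$ is the characteristic function of a sum of independent uniform variables. So $\Psi_\delta$ is the characteristic function of a random vector of norm less than $\delta$. By Fourier inversion, $\hat\Psi_\delta$ is continuous, non-negative and supported in the ball of radius $\delta$. Moreover $\hat\Psi_\delta(0)=\int\Psi_\delta>0$.

For $\theta\in S\setminus V$ take $\delta<\operatorname{dist}(\theta,\mathbb RV)$ and put $w_\theta(x)=C_\delta^{-1}\cos((x,\theta))\,\Psi_\delta(x)$. Then $|w_\theta|\le\rho$. The transform $\hat w_\theta$ is non-negative, is positive near $\theta$, and vanishes on a neighbourhood of the cone $\mathbb RV$. In particular it vanishes near the origin, so all moments of $w_\theta$ are zero.

Choose countably many points $\theta^{(1)},\theta^{(2)},\dots$ such that the open sets $\{\hat w_{\theta^{(j)}}>0\}$ cover $S\setminus V$. Then $w=\sum_j2^{-j-1}w_{\theta^{(j)}}$ satisfies the hypotheses of Lemma 2.2. ♦

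## 3. Concentration and the selection of a pair

In this section we prove Theorem 3. The general plan is that of [BEN]: the Gibbs measure concentrates on $\mathcal M_\beta$, and there it follows the extremum of a Gaussian process. In [BEN] this process is stationary, which identifies the law of the extremum. Ours is not stationary. Instead we use the fact that its law is quasi-invariant under the addition of quadratic forms.

We fix $\beta$ and drop it from the notation. For $|h|\le1$, consider the probability measure on pairs $(\sigma,z)$ with density proportional to
$$\exp\Big(-\frac{\beta N}2|z-h|^2+\beta N(z,m_N(\sigma))\Big).$$
Its $\sigma$-marginal is $\mu_N^h$. Its $z$-marginal $\tilde{\mathcal Q}^h_N$, the Hubbard–Stratonovich transform, has density proportional to $e^{-\beta N(\Phi_N(z)-(h,z))}$, where
$$\Phi_N(z)=\frac12|z|^2-\frac1{\beta N}\sum_{i=1}^NL(\beta(\xi_i,z)).$$
Conditioning on $\sigma$ and on $z$, respectively, gives
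$$\tilde{\mathcal Q}^h_N=\mathcal Q^h_N*\mathcal N\big(h,\tfrac1{\beta N}\mathbb 1\big),\qquad \mu^h_N=\int\mu_z[\omega]\,\tilde{\mathcal Q}^h_N(dz). \tag{3.1}$$
We use the second formula to regard $\mu_N^h$ as a measure on infinite configurations. Its right-hand side is jointly continuous in $\omega$ and $\tilde{\mathcal Q}_N^h$. It therefore suffices to study $\tilde{\mathcal Q}_N^h$.

Almost surely, $\frac1N\sum_{i\le N}|\xi_i|\le2\sqrt M$ for large $N$. This bounds the Lipschitz constant of the second term of $\Phi_N$. The law of large numbers then shows that almost surely $\Phi_N\to\Phi$ locally uniformly. The same bound gives
$$\Phi_N(z)-(h,z)\ge|z|^2/4\qquad\text{for }|z|\ge R=8\sqrt M+4 .$$
Since $\Phi_N(0)=0$, the mass of $\tilde{\mathcal Q}_N^h$ outside the closed ball $B_R$ tends to zero. By Laplace's method, almost surely and for all $|h|\le1$,
$$\tilde{\mathcal Q}^h_N(U)\to1\quad\text{for every neighbourhood $U$ of the set of minima of }\Phi-(h,\cdot). \tag{3.2}$$
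So far only the standing assumptions have been used. In particular, all zero-field limit states are mixtures of the pure states defined in Section 1.

From now on we assume the hypotheses of Theorem 3. Consider the fluctuation field
$$\eta_N(z)=\beta\sqrt N\,(\Phi-\Phi_N)(z)=\frac1{\sqrt N}\sum_{i=1}^N\big\{L(\beta(\xi_i,z))-\mathbb E\,L(\beta(X,z))\big\}.$$
The Jain–Marcus theorem [JM] implies the central limit theorem in $C(B_R)$ for centered i.i.d. random functions that vanish at $0$ and have a square integrable Lipschitz constant. We apply it to blocks of $n$ consecutive terms. It shows that $\eta_N$ converges in law to the centered Gaussian field $\eta$ with covariance
$$\frac1n\sum_{j=1}^n\operatorname{Cov}\big(L(\beta(\xi_j,z)),L(\beta(\xi_j,z'))\big). \tag{3.3}$$
Deleting a fixed number of terms changes $\eta_N$ by $o(1)$. Hence $(\omega,\eta_N)$ converges in law to $(\omega,\eta)$, with $\eta$ independent of $\omega$. The field $\eta$ is even. It is almost surely smooth, because its covariance is smooth.

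Put $G(\theta)=\eta(r\theta)$ for $\theta\in S$. Let $\mathrm{Sym}$ be the space of symmetric $M\times M$ matrices, and put $q_A(\theta)=(\theta,A\theta)$. We need three lemmata. The first reduces the problem to the maximum of $G$ on $V$. The other two control that maximum.

**Lemma 3.1:** *Let $v_N\to v$ uniformly on $B_R$, all these functions being continuous and even. Suppose that the maximum of $v$ on $\mathcal M_\beta$ is attained exactly at $\pm m$. Then the probability measures on $B_R$ with densities proportional to $\exp(-\beta N\Phi+\sqrt Nv_N)$ converge to $\frac12(\delta_m+\delta_{-m})$.*

**Lemma 3.2:** *For a Borel set $\mathcal E\subset C(S)$, we have $\mathbb P[G\in\mathcal E]=0$ if and only if the set $\{A\in\mathrm{Sym}:G+q_A\in\mathcal E\}$ is almost surely Lebesgue null.*

**Lemma 3.3:** *Let $g$ be a smooth even function on $S$, and write $g_A=g+q_A$.*

*(a) For almost every $A$, the maximum of $g_A$ on $V$ is attained at a single antipodal pair.*

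*(b) Let $W\subset S$ be a smooth submanifold of positive dimension, and let $B\subset W$ have zero volume. For almost every $A$, the restriction of $g_A$ to $W$ has no critical point in $B$.*

*(c) For every $e\in S$ there is $A_e$ such that $g_{A_e}(\theta)\le g_{A_e}(e)-(1-(e,\theta)^2)$ for all $\theta\in S$.*

**Proof of 3.1:** Subtracting constants, we may assume that $\min\Phi=0=v(m)$. Let $U$ be an open neighbourhood of $\{\pm m\}$. The continuous function $\max(\Phi,-v/3)$ is positive on the compact set $B_R\setminus U$, so it is at least some $\delta>0$ there. For large $N$, the unnormalized density is therefore at most $e^{-2\delta\sqrt N}$ outside $U$. On the ball of radius $1/N$ around $m$ it is at least $ce^{-\delta\sqrt N}$. So the mass outside $U$ is $O(N^Me^{-\delta\sqrt N})$. The two weights are equal because the densities are even. ♦

**Proof of 3.2:** We show that the laws of $G$ and $G+q_A$ are equivalent for every $A$. The function $A\mapsto\mathbb P[G+q_A\in\mathcal E]$ is then either identically zero or everywhere positive, and the lemma follows from Fubini's theorem.

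Let $W_1,\dots,W_n$ be independent centered Gaussian processes, where $W_j$ is indexed by $L^2(\nu_j)$ and has covariance $\operatorname{Cov}_{\nu_j}$. With $a=\beta r$, (3.3) allows us to write
$$G(\theta)=n^{-1/2}\sum_jW_j\big(L(a(\cdot,\theta))\big).$$
Let $p$ be the density of $\nu_1$. Take a smooth radial function $\psi\ge0$, not identically zero, supported in a ball on which $p$ is bounded away from zero. The function $u=p^{-1}\sum_{k,l}A_{kl}\partial_k\partial_l\psi$, extended by zero outside that ball, is bounded and has $\nu_1$-mean zero. Two integrations by parts give
$$\mathbb E[G(\theta)W_1(u)]=n^{-1/2}a^2\,q_A(\theta)\int\frac{\psi(x)\,dx}{\cosh^2a(x,\theta)}=c\,q_A(\theta).$$
Here $c>0$ does not depend on $\theta$, since $\psi$ is radial. By the Cameron–Martin formula, tilting the measure with a density proportional to $\exp(W_1(u)/c)$ shifts $G$ by $q_A$. ♦

**Proof of 3.3:** (a) The function $A\mapsto\max_Vg_A$ is convex and finite, hence differentiable almost everywhere. For every maximizer $\theta$, the matrix $\theta\theta^t$ is a subgradient. At a point of differentiability this determines $\theta$ up to sign.

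(b) For $\theta\in W$, the linear map $A\mapsto\nabla_Wq_A(\theta)$ is onto $T_\theta W$. Indeed, for $v\in T_\theta W$ it sends $v\theta^t+\theta v^t$ to $2v$. Hence
$$\Gamma=\{(\theta,A)\in W\times\mathrm{Sym}:\ \nabla_Wg_A(\theta)=0\} \tag{3.4}$$
is a smooth affine bundle over $W$, of the same total dimension as $\mathrm{Sym}$. The part of $\Gamma$ above $B$ is a null set. So is its image under the smooth projection $\Gamma\to\mathrm{Sym}$.

(c) Let $v=\nabla_Sg(e)$. The even function $g(\theta)-(e,\theta)(v,\theta)$ has critical points at $\pm e$. It is therefore at most $g(e)+C(1-(e,\theta)^2)$ for some $C$. Now add $(C+1)(e,\theta)^2$. ♦

**Proof of Theorem 3:** (i) By Lemma 2.1, for $e\in V$ and $b>0$,
$$\Phi(z)-b(e,z)\ge\Phi(|z|e)-b|z|,$$
and the inequality is strict off the ray through $e$. On this ray, the function is strictly convex in $|z|^2$ by (2.1). It therefore has a unique minimum $r_be$. Every limit point of $r_be$ as $b\downarrow0$ minimizes $\Phi$, so $r_b\to r$. Now use (3.2) and (3.1).

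(ii) By Lemmata 3.2 and 3.3(a), $G$ almost surely has a single maximizing pair on $V$. Choose $\Theta$ from this pair with a fair sign, and let $\kappa$ be its law. The density of $\tilde{\mathcal Q}_N$ is proportional to $\exp(-\beta N\Phi+\sqrt N\eta_N)$. So Lemma 3.1, the extended continuous mapping theorem and (3.1) give (1.6).

Let $e\in V$, and let $U$ be a neighbourhood of $\{\pm e\}$. By Lemma 3.3(c) with $g=G$, all maximizers of $G+q_A$ on $V$ lie in $U$ when $A$ is close to $A_e$. Lemma 3.2 gives $\kappa(U)>0$. So the support of $\kappa$ is $V$.

Let $\mathcal U$ be an open set of measures containing some $\frac12(\delta_{re}+\delta_{-re})$ with $e\in V$. Then
$$\mathbb P[\mathcal Q_N\in\mathcal U\text{ infinitely often}]\ge\liminf_N\mathbb P[\mathcal Q_N\in\mathcal U]>0.$$
The event on the left is invariant under finite permutations of the i.i.d. blocks of $n$ sites. By the Hewitt–Savage law it has probability one. Letting $\mathcal U$ run through a countable base proves the last assertion.

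(iii) Lemmata 3.2 and 3.3(b), with $W=V$, show that $\kappa$ is absolutely continuous.

Conversely, let $B\subset V$ be a symmetric Borel set of positive volume. Choose $e\in V$ such that all its neighbourhoods meet $B$ in positive volume, and fix a smooth even $g$. By Lemma 3.3(c), $e$ is a non-degenerate critical point of $g_{A_e}$ on $V$. By the implicit function theorem there are open neighbourhoods $U\subset V$ of $e$ and $\mathcal A$ of $A_e$ such that $\Gamma\cap(U\times\mathcal A)$ is the graph of a smooth map $A\mapsto\theta(A)$. After shrinking $\mathcal A$, all maximizers of $g_A$ on $V$ lie in $U\cup(-U)$, so they are $\pm\theta(A)$.

This graph is an open neighbourhood of $(e,A_e)$ in the bundle (3.4). Its part above $B$ therefore has positive volume. The projection maps the graph diffeomorphically onto $\mathcal A$, so $\{A\in\mathcal A:\theta(A)\in B\}$ has positive Lebesgue measure. Lemma 3.2 gives $\kappa(B)>0$.

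(iv) A point of $V$ that is not an end point is a limit of points of $V$ from both sides. If it maximizes a smooth function on $V$, it is a critical point of that function on the circle. By Lemmata 3.2 and 3.3(b), with $W=S$ and $B=V$, the measure $\kappa$ is thus carried by the countably many end points.

Let $e$ be an end point, and fix a smooth even $g$. With derivatives taken in the angle, $g_{A_e}'(e)=0$ and $g_{A_e}''(e)<0$. So there are an open arc $U\ni e$ and a neighbourhood $\mathcal A$ of $A_e$ with the following properties. The set $V\cap U$ lies on one side of $e$. For $A\in\mathcal A$, the function $g_A$ is strictly concave on $U$, and its maximizers on $V$ lie in $U\cup(-U)$.

The function $A\mapsto g'_A(e)$ is affine and not constant. Hence, for $A$ in a non-empty open subset of $\mathcal A$, $g_A$ decreases from $e$ towards the side containing $V\cap U$. For these $A$ the maximizers are $\pm e$. Lemma 3.2 gives $\kappa(\{e\})>0$. ♦

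## 4. Flat points, exceptional temperatures, discrete disorder

We turn to the obstructions. A smooth function is *flat* at a point if all its derivatives of positive order vanish there. A smooth function on the circle with infinitely many global maxima is flat somewhere. For unbounded patterns we cannot rely on analyticity of $F(a,\cdot)$ to exclude this. However, $F$ is analytic in $a$, and this will confine the flat points to a very small set of radii.

In the next three lemmata we assume the hypotheses of Theorem 5. We cover $S$ by finitely many charts, with coordinates $t\in\mathbb R^{M-1}$.

**Lemma 4.1:** *At every point of $(0,\infty)\times S$, some derivative $\partial_a^j\partial_t^\alpha F$ with $j\ge0$ and $\alpha\ne0$ is non-zero.*

**Lemma 4.2:** *The set $Z$ of those $a>0$ for which $F(a,\cdot)$ is flat at some point has Hausdorff dimension zero.*

**Lemma 4.3:** *For all $\beta>1$ outside a countable set, there is $a(\beta)>0$ such that $\mathcal M_\beta=\beta^{-1}a(\beta)K_{a(\beta)}$. The set of such $\beta$ with $a(\beta)\in Z$ has Hausdorff dimension zero.*

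**Proof of 4.1:** Suppose that all these derivatives vanish at $(a_0,\theta_0)$. For $\alpha\ne0$ the chain rule gives
$$\partial_t^\alpha F(a,\theta_0)=\sum_{k=1}^{|\alpha|}a^k\,\mathbb E\big[L^{(k)}(a(X,\theta_0))\,p_{\alpha,k}(X)\big],$$
with polynomials $p_{\alpha,k}$. The function $L'=\tanh$ and each of its derivatives are holomorphic near the double sector $\{|\operatorname{Im}x|\le|\operatorname{Re}x|\}$ and bounded on it. Since $X$ has all moments, the right-hand side is holomorphic for $|\arg a|<\pi/4$. Its Taylor series at $a_0$ is zero, so it vanishes for all $a>0$.

Differentiate $2k$ times in $a$ and let $a\downarrow0$. By (2.3), the function $\theta\mapsto\mathbb E(X,\theta)^{2k}$ is flat at $\theta_0$. It is real analytic on the connected manifold $S$, hence constant. By (1.7), all the variables $(X,\theta)$ then have the same law. So the characteristic function of $\nu$ is radial, contrary to our assumption. ♦

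**Proof of 4.2:** Let $F(a_0,\cdot)$ be flat at $t_0$. Among the derivatives provided by Lemma 4.1, choose one with the smallest $j$. By flatness, $j\ge1$. Put $H=\partial_a^{j-1}\partial_t^\alpha F$. At $(a_0,t_0)$ we then have
$$\partial_aH\ne0,\qquad \partial_t^\gamma H=0\quad\text{for all }\gamma,\text{ including }\gamma=0. \tag{4.1}$$
By the implicit function theorem, the set $\{H=0,\ \partial_aH\ne0\}$ is a countable union of graphs $a=\phi(t)$ of smooth functions on open sets. One of them contains $(a_0,t_0)$. For this one, (4.1) gives
$$|\phi(t)-a_0|\le C|H(a_0,t)|=O(|t-t_0|^p)\quad\text{for every }p,$$
so $\phi$ is flat at $t_0$.

There are only countably many functions $H$. It is therefore enough to show that the values of one smooth function $\phi$ at its flat points form a set of dimension zero. This is the elementary step in Sard's theorem [Sa]. Divide a compact cube in the domain into $O(\varepsilon^{1-M})$ cubes of side $\varepsilon$. A small cube containing a flat point is mapped into an interval of length at most $C_p\varepsilon^p$. So the dimension is at most $(M-1)/p$, and $p$ is arbitrary. ♦

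**Proof of 4.3:** Let $f^*=\max_\theta f_\theta$. By (2.1), the points of $\mathcal M_\beta$ are the points $a\theta/\beta$ for which $\theta\in K_a$ and $s=a^2/2$ maximizes $f^*(s)-Ts$. For $\beta>1$ every such $s$ is positive. The function $T\mapsto\max_s(f^*(s)-Ts)$ is convex, and $-s$ is a subgradient for each maximizer $s$. So the maximizer is unique outside a countable set of temperatures. This is the first assertion.

For the second, we show that $T$ is a locally Lipschitz function of the maximizer, on the set of maximizers that occur. Such functions do not increase Hausdorff dimension.

Let $s,s'\in[1/k,k]$ be maximizers for $T$ and $T'$, and choose $\theta'$ with $f_{\theta'}(s')=f^*(s')$. Then $s'$ maximizes $f_{\theta'}(u)-T'u$, so $f'_{\theta'}(s')=T'$. On $[1/(2k),2k]$ the second derivatives of the $f_\theta$ are bounded uniformly in $\theta$. For $u$ in this interval, Taylor's formula and the two maximizing properties give
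$$\begin{aligned}
f^*(s')+T'(u-s')-C_k(u-s')^2&\le f^*(u)\le f^*(s)+T(u-s)\\
&\le f^*(s')+T'(s-s')+T(u-s).
\end{aligned}$$
Thus $(T'-T)(u-s)\le C_k(u-s')^2$. If $|s-s'|<\delta\le1/(2k)$, the choices $u=s\pm\delta$ yield $|T-T'|\le4C_k\delta$. Now let $\delta\downarrow|s-s'|$. ♦

**Proof of Theorem 5:** Let $E$ be the union of the two exceptional sets in Lemma 4.3. For $\beta>1$ outside $E$, the set $\mathcal M_\beta$ is a dilate of $K_a$, and $F(a,\cdot)$ is nowhere flat.

If $M=2$, Taylor's formula shows that every point of the compact set $K_a$ is isolated. So $K_a$ is finite.

For general $M$, let $\theta\in K_a$, and let $\alpha\ne0$ be of least order with $\partial_t^\alpha F(a,\theta)\ne0$. Since $\theta$ is a maximum, $|\alpha|\ge2$. Removing one derivative gives $\alpha'\ne0$ such that $\partial_t^{\alpha'}F(a,\cdot)$ vanishes at $\theta$ while its gradient does not. For each $\alpha'$ and each chart, the points with this property form a submanifold of dimension $M-2$. So countably many such submanifolds cover $K_a$. ♦

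The proof of Theorem 6(i) uses two published results. The first is the curve selection lemma [Lo]: *if $m_0$ is a non-isolated point of a real analytic set $\Sigma$, there is a real analytic curve $m(t)$, defined near $0$, with $m(0)=m_0$ and $m(t)\in\Sigma\setminus\{m_0\}$ for small $t>0$.* The second is Ax's theorem [Ax, Theorem 3]: *if $d\ge1$ and $u_1,\dots,u_d\in t\,\mathbb C[[t]]$ are linearly independent over $\mathbb Q$, then $\mathbb C(u_1,\dots,u_d,e^{u_1},\dots,e^{u_d})$ has transcendence degree at least $d+1$ over $\mathbb C$.*

**Proof of Theorem 6:** (i) The solutions form a compact real analytic set. Suppose that it is infinite. Then there is a non-constant analytic curve $m(t)$ for which
$$m(t)=\sum_{x\in\operatorname{supp}\nu}\nu(\{x\})\,x\,\tanh\beta(x,m(t)) \tag{4.2}$$
holds as an identity of power series.

The finitely many series $v_x=2\beta(x,m(t)-m(0))$ are not all zero, since the support of $\nu$ spans $\mathbb R^M$. They generate a free abelian group of some rank $d\ge1$. Let $u_1,\dots,u_d$ be a basis of this group, and put $\mathbb K=\mathbb C(e^{u_1},\dots,e^{u_d})$. Each $e^{v_x}$ lies in $\mathbb K$. So does
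$$\tanh\beta(x,m(t))=\frac{c_xe^{v_x}-1}{c_xe^{v_x}+1},\qquad c_x=e^{2\beta(x,m(0))}.$$
By (4.2), the coordinates of $m(t)$ lie in $\mathbb K$. Hence so do the $v_x$ and the $u_j$. But $\mathbb K$ has transcendence degree at most $d$, which contradicts Ax's theorem.

(ii) We use a Landau expansion, of the kind carried out to fourth order in [AGS]. The Gaussian law is determined by its moments. So the entries have a first non-zero cumulant $c_{2k}$ of order $2k\ge4$. The moments of $(X,\theta)$ of order less than $2k$ are then Gaussian. The moment of order $2k$ differs from the Gaussian one by $c_{2k}P(\theta)$, where $P(\theta)=\sum_l\theta_l^{2k}$. By (2.3) and Taylor's formula, for some $c\ne0$,
$$a^{-2k}\big(F(a,\cdot)-\ell(a^2)\big)\to cP\quad\text{in }C^2(S)\text{ as }a\downarrow0 .$$

The maxima of $cP$ are the $2M$ signed coordinate vectors if $c>0$, and the $2^M$ points $(\pm1,\dots,\pm1)/\sqrt M$ if $c<0$. In both cases they are non-degenerate. They are also critical points of every $F(a,\cdot)$, by invariance under permutations and sign changes of the coordinates. So there is $a_0>0$ such that $K_a$ is contained in this finite set for $0<a<a_0$.

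If $a\theta/\beta\in\mathcal M_\beta$, then $\theta\in K_a$ and $f_\theta'(a^2/2)=1/\beta$. Since $\max_\theta f'_\theta(a_0^2/2)<1$, this forces $a<a_0$ when $\beta$ is close to $1$. Each ray contains at most one point of $\mathcal M_\beta$, and $2M\le2^M$. ♦

**Remark:** Two patterns without rotation invariance can have a full circle of pure states at any prescribed finite set of inverse temperatures $\beta_1,\dots,\beta_q>1$. In polar coordinates, add $\chi(|x|)\cos4\varphi$ to the standard Gaussian density on $\mathbb R^2$, where $\chi$ is small, smooth and compactly supported in $(0,\infty)$. This preserves the total mass, (1.1) and (1.7). For $\theta=(\cos\vartheta,\sin\vartheta)$ it gives
$$F(a,\theta)=\ell(a^2)+D(a)\cos4\vartheta,$$
with $D$ linear in $\chi$. Let $r(\beta)$ be the radius in Theorem 1. Choose $\chi\ne0$ satisfying the $2q$ linear conditions $D=D'=0$ at the points $\beta_jr(\beta_j)$. By (2.1), the minimum of $\Phi_{\beta_j}$ on every ray is then at distance $r(\beta_j)$ and has the same value.

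We do not know whether the exceptional set in Theorem 5 can be uncountable. We also do not know whether three or more patterns with i.i.d. non-Gaussian entries can have infinitely many pure states on an interval of temperatures. By Theorem 6, such an interval would have to stay away from the critical point, and the entries would have to take infinitely many values.
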